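\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eZ}{\mathbb Z}
\newcommand{\eS}{\mathbb S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\sR}{\mathsf R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\gen}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}

\title{The Shortest Detectable Changed Segment\\ in an Absolutely Regular Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a changed segment must be before it can be detected in $n$ observations when only a bound $b_k$ on the coefficients of absolute regularity is known. For $\log b_k\sim-ck$ the minimax length is asymptotic to $\log n\,\log\log n/(c\log 2)$. It exceeds the order $\log n$ of independent data, and it does not depend on the size of the change. We also find the exact constant for stretched exponential rates and the exact order for polynomial rates. The marginal laws $P$ outside and $Q$ inside the segment are fixed, and the lower bounds assume that $dQ/dP$ has finite moments of all orders. The bounds are attained by robust tests which place two-sample $U$-statistics on a Cantor-type window. Any bounded antisymmetric kernel that separates $P$ from $Q$ can be used. Finally, if the observations are in fact independent and $0<D(Q\|P)<\infty$, then tests that remain valid under geometric mixing have the critical length $(1/D(Q\|P)+1/c)\log n$.
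\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $X_1,\dots,X_n$ are consecutive observations of a time series with values in a Polish space $\eS$. The changed segment problem, also known as the epidemic change problem, is to decide between
$$
H_0:\ \ X_1,\dots,X_n\ \text{ are taken from a stationary sequence}
$$
and
\begin{align*}
H_1:\ \ &\text{for some interval } I^*\subset\{1,\dots,n\}\text{ of length }\ell\text{ and laws }P\ne Q,\\
&X_i\sim Q\ \text{ if } i\in I^*,\qquad X_i\sim P\ \text{ if } i\notin I^*.
\end{align*}
Under both hypotheses the observations may be dependent and heavy tailed. We ask how small $\ell$ can be if the decision is to be reliable.

The problem goes back to Levin and Kline \cite{LK}, and for independent observations it is well understood. Sharp detection boundaries in Gaussian noise were given by Arias-Castro, Donoho and Huo \cite{ADH} and by Chan and Walther \cite{CW}. Rank tests were proposed by Gombay \cite{Gom}, and the power of rank and permutation scans was analysed by Arias-Castro, Castro, T\'anczos and Wang \cite{ACTW}. For fixed $P$ and $Q$ the critical length is $\log n/D(Q\|P)$, where $D$ is the Kullback--Leibler divergence. This is a statistical form of the law of Erd\H os and R\'enyi \cite{ER}; see Chandar, Tchamkerten and Wornell \cite{CTW} for the corresponding localization problem.

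For time series, Ra\v ckauskas and Wendler \cite{RW} combined the H\"older weights of Ra\v ckauskas and Suquet \cite{RS} with two-sample $U$-statistics. Their tests are valid for absolutely regular sequences and, if the kernel is bounded, need no moments. With weight exponent $\gamma<1/2$, their consistency condition for a fixed change is $\ell/n^{(1-2\gamma)/(2-2\gamma)}\to\infty$. So it requires a power of $n$ even under geometric mixing, and for slower mixing the admissible range of $\gamma$ shrinks. Giraudo \cite{Gir} has since obtained H\"olderian limit theorems for absolutely regular $U$-statistics of any order. Multiscale procedures for dependent data were studied by Dette, Sch\"uler and Vetter \cite{DSV}, with a polynomial lower bound on the window length. K\"ohne and Mies \cite{KM} remove this bound by assuming sub-Gaussian noise and a physical dependence condition under which partial sums are sub-Gaussian. These works do not address the shortest length that can be detected under absolute regularity alone.

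This article finds that length. For geometric mixing with coefficients at most $e^{-ck}$ it is
\begin{equation}\label{intro}
(1+o(1))\,\frac{\log n\,\log\log n}{c\log 2}
\end{equation}
for all $P\neq Q$ such that $dQ/dP$ has finite moments. The constant has a simple explanation. A scan needs a local event that has probability below $1/n$ under every admissible null law. One can use two events of probability $n^{-1/2}$ separated by a gap of length $c^{-1}\log n$. Each of these is made of two events of probability $n^{-1/4}$ with a gap half as long, and so on. Every generation of gaps has total length $c^{-1}\log n$, and there are about $\log_2\log n$ generations.

Cantor-type blocking of this kind was used by Merlev\`ede, Peligrad and Rio \cite{MPR} to prove Bernstein inequalities, and we take the idea from them. Our main work is to show that no test can do better. Bryc and Dembo \cite{BD} showed that geometric mixing does not imply a large deviation principle, but we need stationary sequences in which long runs are as likely as the above recursion allows. We build them as unions of Poisson families of finite sets in which some intensities are negative. Unions with nonnegative intensities are classical, see Matheron \cite{Mat}. Signed intensities occur in the study of Poisson representability by Forsstr\"om, Gantert and Steif \cite{FGS}.

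Section \ref{sec:test} defines the tests and states the three main theorems. Section \ref{sec:upper} bounds the error probabilities of the tests. Section \ref{sec:set} constructs the stationary sequences with long runs, and Section \ref{sec:lower} derives the lower bounds from them. Section \ref{sec:ind} treats independent observations.

\section{Tests on Cantor-type windows and main results}\label{sec:test}

We write $\|\cdot\|$ for the total variation norm and $\dtv(\mu,\nu)=\|\mu-\nu\|/2$. Intervals are intervals of integers, and $\log$ is the natural logarithm. Fix a nonincreasing sequence $b=(b_k)_{k\ge1}$ in $(0,1]$. A finite or infinite sequence $(X_i)$ is called \emph{$b$-mixing} if, for all $t$ and $k$,
$$
\dtv\big(P_{(V,V')},P_V\otimes P_{V'}\big)\le b_k,\qquad V=(X_i)_{i\le t},\quad V'=(X_i)_{i\ge t+k}.
$$
For a stationary sequence the left side is the usual coefficient $\beta_k$ of absolute regularity.

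Let $\cN_n$ be the set of laws of $n$ consecutive terms of stationary $b$-mixing sequences. For fixed $P\ne Q$, let $\cA_n(\ell)$ be the set of laws of $b$-mixing samples that satisfy $H_1$. The risk of a test $\varphi$ and the minimax risk are
$$
\cR_n(\varphi,\ell)=\sup_{\cN_n}E\varphi+\sup_{\cA_n(\ell)}E(1-\varphi),\qquad \cR_n^*(\ell)=\inf_\varphi\cR_n(\varphi,\ell)\le 1.
$$

Let $h:\eS^2\to[-1,1]$ be a measurable antisymmetric kernel. Following \cite{RW}, put
$$
\Delta(I)=\sum_{i\in I}\sum_{j\notin I}h(X_i,X_j),\qquad \delta=\iint h(x,y)\,Q(dx)P(dy).
$$
The kernel \emph{separates} $P$ from $Q$ if $\delta\neq0$. The Wilcoxon kernel $\mathbf 1_{\{x<y\}}-\mathbf 1_{\{y<x\}}$ separates every law on the line from each of its nontrivial translates. Any two different laws are separated by some kernel $\mathbf 1_A(x)-\mathbf 1_A(y)$.

The test has three parameters: a block length $m\ge1$, a depth $J\ge1$ and a number $p\in(0,1)$. Start with $K_0=\{1,\dots,m\}$ and $s_0=m$, and for $1\le j\le J$ define
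$$
g_j=\min\{k: b_k\le p^{2^j}\},\qquad K_j=K_{j-1}\cup(K_{j-1}+s_{j-1}+g_j),\qquad s_j=2s_{j-1}+g_j.
$$
The window $K_J$ consists of $2^J$ blocks of length $m$, and its span is
\begin{equation}\label{span}
s_J=2^Jm+\sum_{j=1}^J2^{J-j}g_j.
\end{equation}
Set
$$
v_m=\frac1m\Big(1+4\sum_{k<m}b_k\Big),\qquad \tau=\sqrt{v_m/p}+(\log n)^{-1/2},
$$
and call a block $I$ \emph{flagged} if $|\Delta(I)|>nm\tau$. The test $\varphi_n$ rejects $H_0$ if, for some $t\in\{0,m,2m,\dots\}$ with $t+s_J\le n$, the proportion of flagged blocks in $K_J+t$ is at least $1-\sqrt p$.

For the lower bounds we assume that
\begin{equation}\label{moments}
Q\ll P\quad\text{and}\quad L:=\frac{dQ}{dP}\ \text{ satisfies }\int L^r\,dP<\infty\ \text{ for all } r>1.
\end{equation}
This holds, for example, for every shift of a normal, Student or Cauchy law. Our main theorem concerns the rates
\begin{equation}\label{rate}
\log b_k\sim-ck^\rho,\qquad c>0,\quad 0<\rho\le1.
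\end{equation}
For these rates define
$$
\lambda_n=\begin{cases}\dfrac{\log n\,\log\log n}{c\log2}&\text{if }\rho=1,\\[3mm]
\dfrac1{1-2^{1-1/\rho}}\Big(\dfrac{\log n}{c}\Big)^{1/\rho}&\text{if }\rho<1.\end{cases}
$$

\begin{teo}\label{main}
Assume \eqref{rate}.
\begin{itemize}
\item[(i)] The parameters $m,J,p$ can be chosen as functions of $n$ alone so that $\cR_n(\varphi_n,\ell_n)\to0$ whenever $\delta\ne0$, $\ell_n\le n/2$ and $\liminf\ell_n/\lambda_n>1$.
\item[(ii)] If \eqref{moments} holds and $\limsup\ell_n/\lambda_n<1$, then $\cR_n^*(\ell_n)\to1$.
\item[(iii)] Let $dQ/dP$ be bounded and $0<\kappa<1$. There is a single stationary $b$-mixing sequence $(Y_i)$ with marginal law $P$ and the following property. If $\ell_n\le\kappa\lambda_n$, then replacing the $Y_i$ on a uniformly chosen interval of length $\ell_n$ by independent variables with law $Q$ changes the law of $(Y_1,\dots,Y_n)$ by $o(1)$ in total variation.
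\end{itemize}
\end{teo}

By part (iii), the obstruction persists even if the whole law of the unchanged series is known to the statistician. For polynomial rates the outermost gap dominates all the others.

\begin{teo}\label{poly}
Assume that $b_k\asymp k^{-a}$ for some $a>0$.
\begin{itemize}
\item[(i)] If $\delta\neq0$, $\ell_n\le n/2$ and $\ell_n/n^{1/(1+a)}\to\infty$, then $\cR_n(\varphi_n,\ell_n)\to0$ for parameters $m,J,p$ that depend only on $b$ and $\ell_n$.
\item[(ii)] If \eqref{moments} holds and $\ell_n/n^{1/(1+a)}\to0$, then $\cR_n^*(\ell_n)\to1$.
\end{itemize}
\end{teo}

The proof shows that the test in (i) also detects all lengths between $\ell_n$ and $n/2$. For bounded kernels, the null limit theorem of \cite{RW} requires $a>2$ and $\gamma<1/2-1/(2a)$. As $\gamma$ approaches this bound, the exponent $(1-2\gamma)/(2-2\gamma)$ tends to $1/(1+a)$. Thus the restriction on $\gamma$ in \cite{RW} corresponds to a limit that applies to all tests.

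The least favourable series in Theorem \ref{main} are special. The next result shows that validity under mixing has a first order cost even when the data are independent. Let $\mathbb P_I$ be the law of an independent sample with marginal $Q$ on $I$ and $P$ elsewhere.

\begin{teo}\label{indep}
Assume \eqref{rate} with $\rho=1$, and let $D=\int\log(dQ/dP)\,dQ\in(0,\infty)$. Let $\kappa>0$, and let $I$ range over the subintervals of $\{1,\dots,n\}$ of length $\ell=\lfloor\kappa\log n\rfloor$.
\begin{itemize}
\item[(i)] If $\kappa>1/D+1/c$, there are tests $\psi_n$, depending on $P$, $Q$, $c$ and $\kappa$, such that $\sup_{\cN_n}E\psi_n\to0$ and $\min_I\int\psi_n\,d\mathbb P_I\to1$.
\item[(ii)] If $\kappa<1/D+1/c$, then all tests $\psi_n$ satisfy
$$
\min_I\int\psi_n\,d\mathbb P_I\le e\cdot\sup_{\cN_n}E\psi_n+o(1).
$$
\end{itemize}
\end{teo}

So the length $\log n/D$ needed to collect evidence and the length $\log n/c$ needed to exclude dependence add up.

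\begin{rem}
Some condition on $P$ and $Q$ is needed in Theorem \ref{main}(ii). Let $\rho=1$ and suppose that $Q(A)=1$ and $P(A)=0$. Then the test in the proof of Theorem \ref{indep}(i), with $m=1$ and $Z_t=\mathbf 1_A(X_{t+1})$, detects the length $\lfloor\kappa\log n\rfloor$ for every $\kappa>1/c$. We also note that the error terms in our proof of \eqref{intro} decay very slowly. The parameters below are chosen for the limit and are not a recommendation for moderate $n$.
\end{rem}

\section{Error bounds under the null and the alternative}\label{sec:upper}

We use three standard consequences of the definition of $b$-mixing. Functions of the past and of the future at distance $k$, both bounded by one, have covariance at most $2b_k$ in absolute value. The joint law of $N$ successive groups of observations at distances at least $d$ is within $Nb_d$ of the product of their laws in the metric $\dtv$. Finally, applying independent Markov kernels to the single coordinates preserves $b$-mixing.

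The first lemma replaces the $U$-statistics by their linear parts on all blocks at once. Put $\bar h(x)=n^{-1}\sum_{j=1}^nEh(x,X_j)$ and $\varepsilon_n=(\log n)^{-1/2}$.

\begin{lem}\label{linear}
Let $b_k=O(k^{-a})$ for some $a>0$. There is a sequence $r_n\to0$, depending only on $b$, such that for every $b$-mixing sample, with probability at least $1-r_n$,
\begin{equation}\label{lin}
\Big|\frac{\Delta(I)}{n|I|}-\frac1{|I|}\sum_{i\in I}\bar h(X_i)\Big|\le\varepsilon_n\quad\text{for all intervals } I.
\end{equation}
\end{lem}

\begin{proof}
Antisymmetry gives $\Delta(I)=\sum_{i\in I}\sum_{j=1}^nh(X_i,X_j)$. So it suffices to bound $|n^{-1}\sum_jh(X_i,X_j)-\bar h(X_i)|$ by $\varepsilon_n$ for all $i$. Split $\{1,\dots,n\}$ into $N=\lceil\log^3n\rceil$ consecutive cells $C_1,\dots,C_N$ of length $d=\lfloor n/N\rfloor$ or $d+1$. The quantity to be bounded is $|\sum_u\xi_{iu}|$, where
$$
\xi_{iu}=\frac1n\sum_{j\in C_u}\Big(h(X_i,X_j)-\int h(X_i,y)P_{X_j}(dy)\Big),\qquad|\xi_{iu}|\le 4/N.
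$$
Fix $s$ and let $i\in C_s$. For large $n$, the terms with $|u-s|\le1$ contribute at most $12/N\le\varepsilon_n/3$. Split the other indices $u$ by parity. The joint law of the observations in $C_s$ and in the cells of one parity class is within $Nb_d$ of the product over these cells. Under the product law, and given $X_i$, the $\xi_{iu}$ in this class are independent and centred. By Hoeffding's inequality their sum exceeds $\varepsilon_n/3$ in absolute value with probability at most $2\exp(-N\varepsilon_n^2/288)$.

We take the union over $i\in C_s$ under the product law, return to the true law, and then sum over $s$ and the two classes. The failure probability is at most $2N^2b_d+4n\exp(-N\varepsilon_n^2/288)$, which tends to zero.
\end{proof}

\begin{lem}\label{cantor}
In a $b$-mixing sample, let $Z_u\in\{0,1\}$ be a function of the observations in the $u$th block of $K_J+t$, with $EZ_u\le p$ for $1\le u\le 2^J$. Then
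$$
P\Big(\sum_uZ_u\ge w\Big)\le3^{2^J}p^{w}\quad\text{for all }w\ge0.
$$
\end{lem}

\begin{proof}
The window consists of $2^{J-j}$ translates of $K_j$. Let $M_j\ge1$ be the largest value of $Ep^{-\sum Z_u}$, where the sum extends over the blocks of one of these translates. Then $M_0\le2$. At level $j$ the variable $p^{-\sum Z_u}$ lies in $[0,p^{-2^j}]$ and is a product of two factors separated by a gap of length $g_j$. Hence
$$
M_j\le M_{j-1}^2+b_{g_j}p^{-2^j}\le M_{j-1}^2+1.
$$
This gives $M_j+1\le(M_{j-1}+1)^2$, and so $M_J\le3^{2^J}$. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{errors}
Under the assumption of Lemma \ref{linear},
\begin{equation}\label{size}
\sup_{\cN_n}E\varphi_n\le\frac nm\big(3p^{1-\sqrt p}\big)^{2^J}+r_n.
\end{equation}
If $s_J+m\le\ell\le n/2$ and $|\delta|\ge4\tau$, then $\sup_{\cA_n(\ell)}E(1-\varphi_n)\le\sqrt p+r_n$.
\end{lem}

\begin{proof}
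Call a block $I$ \emph{atypical} if $m^{-1}\sum_{i\in I}\bar h(X_i)$ differs from its expectation by at least $\sqrt{v_m/p}$. The variance of this average is at most $v_m$, so a block is atypical with probability at most $p$.

Under $H_0$ we have $E\bar h(X_i)=0$ by antisymmetry. On the event \eqref{lin} every flagged block is therefore atypical. There are at most $n/m$ values of $t$, and Lemma \ref{cantor} yields \eqref{size}.

Under $H_1$ one of the windows $K_J+t$ lies inside $I^*$. For $i\in I^*$ we have $|E\bar h(X_i)|=(1-\ell/n)|\delta|\ge2\tau$. On the event \eqref{lin} every block of this window that is not flagged is therefore atypical. By Markov's inequality, the proportion of atypical blocks exceeds $\sqrt p$ with probability at most $\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take $m=\lceil\log\log n\rceil$ and $\Lambda=(1+(\log m)^{-1/2})\log n$. Let $J$ be the smallest integer with $2^{-J}\Lambda\le\frac12\log m$, and let $p=\exp(-2^{-J}\Lambda)$. Then $m^{-1/2}\le p<m^{-1/4}$ and $J\sim\log_2\log n$. Since $v_m=O(1/m)$, we have $\tau\to0$. For large $n$,
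$$
\big(3p^{1-\sqrt p}\big)^{2^J}=\exp\big(-\Lambda(1-O(1/\log m))\big)\le1/n,
$$
so the bound \eqref{size} tends to zero.

As $p\to0$, condition \eqref{rate} gives $g_j\sim(2^{j-J}\Lambda/c)^{1/\rho}$ uniformly in $j$. Also $2^Jm\le4\Lambda m/\log m=o(\lambda_n)$. By \eqref{span},
$$
s_J+m=(1+o(1))\Big(\frac{\log n}c\Big)^{1/\rho}\sum_{i=0}^{J-1}2^{i(1-1/\rho)}+o(\lambda_n)\sim\lambda_n.
$$
Thus the second part of Lemma \ref{errors} applies for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}(i)]
Fix $J\ge1$ with $2^J>a$. Take $m=\lfloor2^{-J-1}\ell_n\rfloor$ and $p=b_m^{2^{-J}}$. Then $g_j\le m$ for all $j$, so $s_J+m\le2^{J+1}m\le\ell_n$. We have $v_m=O(m^{-\min(a,1)}\log m)$ and $a2^{-J}<\min(a,1)$, so $\tau\to0$. Since $p\to0$ and $p^{\sqrt p}\to1$, the first term in \eqref{size} is $O(nb_m/m)=O(n\ell_n^{-1-a})=o(1)$. Now apply Lemma \ref{errors}.
\end{proof}

\section{Stationary random sets with long runs}\label{sec:set}

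We identify a random set $\Xi\subset\eZ$ with its sequence of indicators. The following theorem is the basis of the lower bound in Theorem \ref{main}.

\begin{teo}\label{sets}
Assume \eqref{rate} and let $0<\kappa<1$. There are $\epsilon>0$, $z_0$ and $n_0$ such that for every $z\ge z_0$ there is a stationary random set $\Xi\subset\eZ$ with these properties:
\begin{itemize}
\item[(a)] $\Xi$ is $b$-mixing and $P(0\in\Xi)\le e^{-z/2}$;
\item[(b)] $\Xi=\Xi'\cup\bigcup\{I:\eta_I=1\}$, where $I$ runs over all finite intervals, and the $\eta_I$ are Bernoulli variables with means $\pi_{|I|}>0$, independent of each other and of $\Xi'$;
\item[(c)] $\pi_\ell\ge n^{\epsilon-1}/4$ whenever $n\ge n_0$, $z\le\log\log n$ and $\ell\le\kappa\lambda_n$.
\end{itemize}
\end{teo}

The intervals in (b) alone would create too much dependence between distant points. The set $\Xi'$ cancels this dependence by making certain coincidences of shorter runs slightly less likely.

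\subsection{Two algebraic lemmas}

Consider the finite signed measures on the countable family of finite subsets of $\eZ$, and write $[T]$ for the unit mass at $T$. With the product $[S][T]=[S\cup T]$ and the norm $\|\cdot\|$, they form a commutative Banach algebra with unit $1=[\emptyset]$. The product of two probability measures is the law of the union of two independent random sets. Put $\gen T=[T]-1$. Since $\gen T^2=-\gen T$,
\begin{equation}\label{exp}
\exp(t\gen T)=e^{-t}+(1-e^{-t})[T]\quad\text{for all real }t.
\end{equation}
This is a probability measure if $t\ge0$. A negative $t$ is allowed when the parts of $T$ are also present with sufficiently large weights.

\begin{lem}\label{positive}
Let $T$ be the union of disjoint nonempty sets $T_1,\dots,T_r$. If $t_1,\dots,t_r>0$ and $0\le t\le\prod_i(1-e^{-t_i})$, then $\exp(\sum_it_i\gen{T_i}-t\gen T)$ is a probability measure.
\end{lem}

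\begin{proof}
The measure $\mu=\exp(\sum_it_i\gen{T_i})$ is a probability on subsets of $T$, so $\mu\cdot[T]=[T]$. Its mass at $T$ is $\prod_i(1-e^{-t_i})\ge1-e^{-t}$. By \eqref{exp}, the measure in the statement is $e^t(\mu-(1-e^{-t})[T])$. This is nonnegative and has mass one.
\end{proof}

For $V\subset\eZ$ define the removal operator by $\sR_V[T]=[T\setminus V]$. It is an algebra homomorphism of norm one that preserves total mass, and $\sR_V\sR_W=\sR_{V\cup W}$. The \emph{components} of a finite set are its maximal subintervals.

\begin{lem}\label{cancel}
Let $I$ be an interval of length $\ell$ and let $1\le k\le\ell$. Put $A=\prod_V(\id-\sR_V)[I]$, where $V$ runs over the subintervals of $I$ of length $k$.
\begin{itemize}
\item[(a)] $\sR_WA=0$ whenever $W\cap I$ contains $k$ consecutive integers.
\item[(b)] $A=\gen I+\sum_Tc_T\gen T$, where the $c_T$ are nonzero integers and the sets $T\subset I$ are nonempty. If such a $T$ has $r$ components, then
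\begin{equation}\label{pieces}
|T|\le\ell-\max(1,r-1)\,k.
\end{equation}
\item[(c)] $1+\sum_T|c_T|\le\|A\|\le(2\ell)^{\ell/k}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) holds because $\sR_W(\id-\sR_V)=0$ for $V\subset W$.

For (b), expand the product. Apart from $[I]$, each term is $\pm[I\setminus S]$, where $S$ is a nonempty union of intervals of length $k$. All components of $S$ have length at least $k$, which gives \eqref{pieces}. The total mass of $A$ is zero, so every $[T]$ in the expansion may be replaced by $\gen T$. This also gives the first inequality in (c).

For the second, let $I=\{1,\dots,\ell\}$, $V_t=\{t-k+1,\dots,t\}$ and $\Pi_t=\prod_{s=k}^t(\id-\sR_{V_s})$, with $\Pi_t=\id$ for $t<k$. For $t>k$ we have
$$
\sR_{V_t}(\id-\sR_{V_{t-1}})=\sR_{V_t}(\id-\sR_{\{t-k\}}).
$$
The factor $\id-\sR_{\{t-k\}}$ absorbs every $\id-\sR_{V_s}$ with $t-k\in V_s$. Therefore
$$
\Pi_t=\Pi_{t-1}-\sR_{V_t}(\id-\sR_{\{t-k\}})\Pi_{t-k-1}.
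$$
Together with $\|\Pi_k\|\le2$, this yields $\|\Pi_t\|\le2\ell\max_{s\le t-k}\|\Pi_s\|$ for $k\le t\le\ell$. By induction, $\|\Pi_t\|\le(2\ell)^{\lfloor t/k\rfloor}$.
\end{proof}

\subsection{Choice of the intensities}

Fix $\epsilon\in(0,1/4)$ such that $(1-3\epsilon)(1-\epsilon)^{1/\rho}>\kappa$. Throughout, $z\ge z_0\ge4$, where $z_0$ is sufficiently large in terms of $b$ and $\epsilon$. For $x\ge0$ put
$$
G(x)=(x/c)^{1/\rho},\qquad G_0(x)=(1-3\epsilon)\big(G(x)-G(z)\big)_+,\qquad U(x)=\sum_{j\ge0}2^jG_0(2^{-j}x).
$$
The function $U$ imitates the span \eqref{span}. Both $G_0$ and $U$ are convex, vanish on $[0,z]$, and increase strictly to infinity on $[z,\infty)$. For $x>z$ the series has at most $\log_2x$ nonzero terms, and by convexity each is at most $G_0(x)$. For $\ell\ge1$ define $x_\ell>z$ by $U(x_\ell)=\ell$, and set
$$
w_\ell=e^{-x_\ell},\qquad k_\ell=\min\big\{\ell,\lceil(1-2\epsilon)G(x_\ell)\rceil\big\},\qquad N_\ell=(2\ell)^{\ell/k_\ell}.
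$$
We have $\ell\le G(x_\ell)\log_2x_\ell$. Hence $\ell/k_\ell$ and $\log(2\ell)$ are both $O(\log x_\ell)$, with constants that do not depend on $z$. For $z_0$ large it follows that
\begin{equation}\label{entropy}
(\ell/k_\ell+2)\log(8\ell^3N_\ell)\le\sqrt{x_\ell}\quad\text{for all }\ell\ge1.
\end{equation}
In particular $\ell N_\ell w_\ell\le(8\ell^2)^{-1}\exp(-x_\ell+\sqrt{x_\ell})$, and so
\begin{equation}\label{tail}
\sum_{\ell:\,x_\ell\ge y}\ell N_\ell w_\ell\le\tfrac14e^{-y+\sqrt y},\qquad y\ge z.
\end{equation}
For an interval $I$ of length $\ell$, let $A_I$ be the measure of Lemma \ref{cancel} with $k=k_\ell$. The next lemma shows that the components of each set $T$ in $A_I$ have a much larger product of intensities than $I$ itself.

\begin{lem}\label{cost}
Let $|I|=\ell$. If a set $T$ in the expansion of $A_I$ in Lemma \ref{cancel}(b) has components of lengths $u_1,\dots,u_r$, then
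$$
x_{u_1}+\dots+x_{u_r}\le x_\ell-\sqrt{x_\ell}.
$$
\end{lem}

\begin{proof}
Write $x=x_\ell$ and $y=x-\sqrt x$. Since $T$ is nonempty, \eqref{pieces} shows that $k_\ell<\ell$. Hence $k_\ell\ge(1-2\epsilon)G(x)$. The slope of $U$ on $[0,x]$ is at most $G'(x)\log_2x$, so for $z_0$ large
$$
\ell-U(y)\le\frac{G(x)\log_2x}{\rho\sqrt x}<\epsilon G(x).
$$
The function $s\mapsto sU(y/s)$ is nonincreasing, and $r\le2^{r-1}$. Therefore
$$
rU(y/r)\ge2^{r-1}U(2^{1-r}y)=U(y)-\sum_{j=0}^{r-2}2^jG_0(2^{-j}y)\ge U(y)-(r-1)(1-3\epsilon)G(x).
$$
Suppose that $\sum_ix_{u_i}>y$. Then Jensen's inequality gives
\begin{align*}
|T|=\sum_iU(x_{u_i})\ge rU(y/r)&>\ell-\epsilon G(x)-(r-1)(1-3\epsilon)G(x)\\
&\ge\ell-\max(1,r-1)(1-2\epsilon)G(x).
\end{align*}
This contradicts \eqref{pieces}.
\end{proof}

\subsection{Proof of Theorem \ref{sets}}

The law of $\Xi$ will be, formally, $\exp(\sum_Iw_{|I|}A_I)$.

\emph{Step 1: existence.} Expand every $w_{|I|}A_I$ as in Lemma \ref{cancel}(b). Consider a term $c_Tw_\ell\gen T$ with $c_T<0$ that comes from an interval of length $\ell$. Let $T_1,\dots,T_r$ be the components of $T$. Each $T_i$ is an interval and has its own leading term $w_{|T_i|}\gen{T_i}$. From that term we take the part $t_i\gen{T_i}$, where
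$$
t_i=\frac{w_{|T_i|}}{4\ell^3N_\ell},
$$
and we group these $r$ parts with $c_Tw_\ell\gen T$. By \eqref{pieces} we have $r\le\ell/k_\ell+1$. Lemma \ref{cost} and \eqref{entropy} then give
$$
\prod_i(1-e^{-t_i})\ge\prod_i\frac{t_i}2\ge(8\ell^3N_\ell)^{-r}e^{\sqrt{x_\ell}}\,w_\ell\ge N_\ell w_\ell\ge|c_T|w_\ell.
$$
By Lemma \ref{positive}, the exponential of the group is a probability measure.

A given interval $I'$ lies in at most $\ell$ intervals of length $\ell$, and each of them produces at most $N_\ell$ groups. The total coefficient taken from the leading term of $I'$ is therefore at most $w_{|I'|}\sum_\ell(4\ell^2)^{-1}<w_{|I'|}/2$.

We have now rearranged $\sum_Iw_{|I|}A_I$ into a countable, translation invariant family of elements of three kinds:
\begin{itemize}
\item the terms $\frac12w_{|I|}\gen I$, one for each interval $I$;
\item the groups just described;
\item the remaining terms, which are nonnegative multiples of some $\gen T$.
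\end{itemize}
The exponential of each element is a probability measure. Take independent random sets with these laws and let $\Xi$ be their union. Then $\Xi$ is stationary. By \eqref{exp}, the elements of the first kind give property (b) with
$$
\pi_\ell=1-e^{-w_\ell/2}\ge w_\ell/4.
$$

Let $W$ be finite. We have $\sR_{W^c}\gen T=0$ unless $T$ meets $W$. The rearrangement only splits coefficients into parts of the same sign. Hence, before and after it, the absolute coefficients of the terms that meet $W$ have sum at most $|W|\sum_\ell\ell N_\ell w_\ell<\infty$. Consequently the laws of the intersections with $W$ of finite subunions converge in norm, and the law of $\Xi\cap W$ is
\begin{equation}\label{law}
\mu_W=\exp\Big(\sum_{I:\,I\cap W\ne\emptyset}w_{|I|}\sR_{W^c}A_I\Big).
\end{equation}
For $W=\{0\}$ the exponent is $t\gen{\{0\}}$ with $|t|\le\sum_\ell\ell N_\ell w_\ell$. So \eqref{exp} and \eqref{tail} give $P(0\in\Xi)\le e^{-z/2}$.

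\emph{Step 2: mixing.} Fix $k\ge1$. Let $W_-\subset(-\infty,0]$ and $W_+\subset[k,\infty)$ be finite, and put $W=W_-\cup W_+$. Write the exponent in \eqref{law} as $\nu_-+\nu_++\nu_0$, according to whether $I$ meets only $W_-$, only $W_+$, or both.

An interval that meets both sets contains $0,1,\dots,k$, and the points $1,\dots,k-1$ lie outside $W$. By Lemma \ref{cancel}(a), it contributes nothing unless its length $\ell$ satisfies $k_\ell\ge k$. We may assume that $\epsilon G(z_0)\ge1$. Then $k_\ell\ge k$ implies $(1-\epsilon)G(x_\ell)\ge k$, and so
$$
x_\ell\ge y_k:=\max\big\{z,\ c(1-\epsilon)^{-\rho}k^\rho\big\}.
$$
Only $\ell$ intervals of length $\ell$ contain $0$. Thus \eqref{tail} gives $\|\nu_0\|\le\frac14\exp(-y_k+\sqrt{y_k})$.

Now $e^{\nu_-}e^{\nu_+}=\mu_We^{-\nu_0}$, and $\|\mu_W\|=1$ by Step 1. It follows that
$$
\|e^{\nu_-}e^{\nu_+}-\mu_W\|\le\zeta:=e^{\|\nu_0\|}-1\le2\|\nu_0\|\le1.
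$$
The signed measures $e^{\nu_\pm}$ are carried by the subsets of $W_\pm$ and have total mass one. Taking marginals therefore gives $\|e^{\nu_\pm}-\mu_{W_\pm}\|\le\zeta$. Hence
$$
\dtv(\mu_W,\mu_{W_-}\mu_{W_+})\le\tfrac12(3\zeta+\zeta^2)\le4\|\nu_0\|\le\exp(-y_k+\sqrt{y_k}).
$$
Since $W_-$ and $W_+$ are disjoint, $\mu_{W_-}\mu_{W_+}$ is the product of the two marginal laws. Letting $W_\pm$ exhaust the two half-lines, we obtain $\beta_k\le\exp(-y_k+\sqrt{y_k})$. By \eqref{rate}, this is at most $b_k$ for all $k$ beyond some $k_0$ that does not depend on $z$. For $k\le k_0$ it is at most $b_k$ once $z_0$ is large. This proves (a).

\emph{Step 3: frequency of long runs.} Let $x=(1-\epsilon)\log n$ and $z\le\log\log n$. There are $(1+o(1))\log_2\log n$ indices $j$ with $2^{-j}x\ge(\log\log n)^2$. For these indices, $G_0(2^{-j}x)=(1-3\epsilon-o(1))G(2^{-j}x)$ uniformly in $j$ and $z$. Summing over them gives
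$$
U(x)\ge\big((1-3\epsilon)(1-\epsilon)^{1/\rho}-o(1)\big)\lambda_n\ge\kappa\lambda_n
$$
for $n\ge n_0$. So $\ell\le\kappa\lambda_n$ implies $x_\ell\le x$, that is, $w_\ell\ge n^{\epsilon-1}$. This proves (c).\qed

\begin{rem}
For $\rho=1$ and fixed $z$ we have $x_\ell=O(\ell/\log\ell)$. The centred indicators of $\Xi$ are thus a bounded, stationary, geometrically absolutely regular sequence whose partial sums satisfy $P(S_\ell\ge\ell/2)\ge\exp(-C\ell/\log\ell)$ for large $\ell$. In particular, a logarithmic loss in the Bernstein inequalities of \cite{MPR} is unavoidable for deviations of order $\ell$.
\end{rem}

\section{Lower bounds for the risk}\label{sec:lower}

The next lemma turns a random set with frequent runs into a series in which a changed segment cannot be seen.

\begin{lem}\label{reduce}
Let $Q\ll P$ and $L=dQ/dP$. Let $\Xi$ be a stationary $b$-mixing random set with $\theta=P(0\in\Xi)\in(0,1)$. Suppose that $\Xi=\Xi''\cup\bigcup\{I:\eta_I=1\}$, where $I$ runs over the $M=n-\ell+1$ subintervals of $\{1,\dots,n\}$ of length $\ell$. Suppose that the $\eta_I$ are Bernoulli variables with mean $\pi$, independent of each other and of $\Xi''$. If $\omega:=Q(L>1/(2\theta))\le1/2$, then
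$$
\cR_n^*(\ell)\ge1-(M\pi)^{-1/2}-\ell\omega.
$$
\end{lem}

\begin{proof}
Let $Q'$ be $Q$ conditioned on $L\le1/(2\theta)$. Then $\theta Q'\le P$, so $P=\theta Q'+(1-\theta)P'$ for some probability measure $P'$. Given $\Xi$, draw the $Y_i$ independently, from $Q'$ if $i\in\Xi$ and from $P'$ otherwise. The sequence $Y$ is stationary and $b$-mixing, with marginal law $P$. Let $Y^I$ be obtained by replacing the $Y_i$ with $i\in I$ by new independent variables with law $Q$. The law of $(Y^I_1,\dots,Y^I_n)$ belongs to $\cA_n(\ell)$.

Using $Q'$ instead of $Q$ in the replacement changes this law by at most $\ell\omega$ in the metric $\dtv$. Replacement with $Q'$ has the same effect in law as setting $\eta_I=1$. If $I$ is uniformly distributed, the law of the modified vector $\eta$ has density $(M\pi)^{-1}\sum_I\eta_I$ with respect to the original law. This density has variance at most $(M\pi)^{-1}$. So the law of $(Y_1,\dots,Y_n)$ is within $(M\pi)^{-1/2}+\ell\omega$ of a mixture of laws from $\cA_n(\ell)$, and the bound on the risk follows.
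\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
For (ii), choose $\kappa<1$ with $\ell_n\le\kappa\lambda_n$ for large $n$, and apply Theorem \ref{sets} with $z=\log\log n$. Then $M\pi_{\ell_n}\to\infty$ and $\theta\le(\log n)^{-1/2}$. By Markov's inequality,
\begin{equation}\label{markov}
\omega\le(2\theta)^{r-1}\int L^r\,dP\quad\text{for every }r>1.
\end{equation}
Since $\ell_n$ is at most a power of $\log n$, we get $\ell_n\omega\to0$. Lemma \ref{reduce} gives (ii).

For (iii), fix $z\ge z_0$ with $L\le e^{z/2}/2$. Then $\omega=0$, and the sequence $Y$ in the proof of Lemma \ref{reduce} does not depend on $n$. That proof bounds the total variation distance by $(M\pi_{\ell_n})^{-1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}(ii)]
No cancellation is needed here. Write $\ell=\ell_n$. Since $nb_\ell/\ell\to\infty$, we can choose $\pi=\pi(n)$ such that $n\pi\to\infty$, $n\pi\le\log n$ and $2\ell\pi\le b_\ell$. Select every interval of length $\ell$ in $\eZ$ independently with probability $\pi$, and let $\Xi$ be the union of the selected intervals.

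For $k\ge\ell$ we have $\beta_k=0$. For $k<\ell$, at most $\ell$ intervals meet both $(-\infty,0]$ and $[k,\infty)$. Redrawing their selections for the second half-line makes the two sides independent, and it changes the outcome with probability at most $2\ell\pi$. So $\beta_k\le b_\ell\le b_k$. Finally, $\theta\le\ell\pi\le n^{-a/(1+a)}\log n$ for large $n$, and \eqref{markov} gives $\ell\omega\to0$. Lemma \ref{reduce} completes the proof.
\end{proof}

\section{Independent observations}\label{sec:ind}

\begin{proof}[Proof of Theorem \ref{indep}(i)]
Choose $\epsilon\in(0,1/4)$ with $(1+4\epsilon)/D+(1+\epsilon)/c<\kappa$. Put
$$
m=\big\lceil(\tfrac12+2\epsilon)D^{-1}\log n\big\rceil,\qquad q=\big\lceil(1+\epsilon)c^{-1}\log n\big\rceil.
$$
For $0\le t\le n-m$, let $Z_t$ be the indicator of $\prod_{i=t+1}^{t+m}L(X_i)\ge n^{1/2+\epsilon}$. The test rejects if both
$$
\sum_tZ_t\le n^{(1-\epsilon)/2}\qquad\text{and}\qquad Z_tZ_{t+m+q}=1\ \text{ for some }t.
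$$
Under $\mathbb P_I$, Markov's inequality gives $E\sum_tZ_t\le n^{1/2-\epsilon}+\ell+m$. So the first condition holds with probability tending to one. The same is true of the second condition, by the law of large numbers and because $2m+q\le\ell$ for large $n$.

Under a law in $\cN_n$, let $p=EZ_t$. If $p\le3n^{-(1+\epsilon)/2}$, the second condition has probability at most $n(p^2+b_q)\le 9n^{-\epsilon}+nb_q\to0$. Otherwise $E\sum_tZ_t\ge2n^{(1-\epsilon)/2}$ for large $n$, and the variance of this sum is at most
$$
2n\Big((m+q)p+\sum_{k\ge q}b_k\Big)=O(np\log n).
$$
By Chebyshev's inequality the first condition then has probability $O(\log n/(np))$, which tends to zero uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep}(ii)]
We construct a stationary $b$-mixing law that behaves like an independent sample with changed segments inserted at rate $1/n$. Densities and $L^1$ norms refer to products of $P$.

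\emph{Step 1: a signed local density.} Choose $0<\kappa'<\min(\kappa,1/c)$ with $(\kappa-\kappa')D<1$, and put $k=\lfloor\kappa'\log n\rfloor$. Let $A$ be the measure of Lemma \ref{cancel} for $\{1,\dots,\ell\}$ and this $k$. Since $\ell/k$ is bounded, $N:=\|A\|=n^{o(1)}$, and the sets $T$ in $A$ have a bounded number of components.

For $\epsilon>0$, let $\Gamma\subset\eS^\ell$ be the set on which $\sum_{i\in V}\log L(x_i)\le|V|D+\epsilon\log n$ for every subinterval $V$. The strong law of large numbers gives $Q^\ell(\Gamma)\to1$. Let $f^\circ$ be the density of $Q^\ell(\cdot\mid\Gamma)$. Let $f_T$ be obtained from $f^\circ$ by integrating out the variables outside $T$. Define $f$ as the image of $A$ under the linear map $[T]\mapsto f_T$, and put $f'=f-f^\circ$.

Under this map, $\sR_V$ corresponds to integration over the variables in $V$. By Lemma \ref{cancel}(a), \emph{integrating out any $k$ consecutive variables turns $f$ into zero}. If $T$ has $r$ components, then $f_T\le e^{|T|D}n^{r\epsilon}/Q^\ell(\Gamma)$. All sets that occur in $f'$ satisfy $|T|\le\ell-k$. Hence, for $\epsilon$ small enough, there is $\sigma>0$ such that for large $n$
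\begin{equation}\label{fprime}
|f'|\le n^{1-\sigma},\qquad\|f\|_1\le N,\qquad\|f'\|_1\le N,\qquad\int f'\,dP^\ell=-1.
\end{equation}

\emph{Step 2: a stationary law.} For a finite interval $V$ put
$$
F_V(x)=\sum_{\cF}\prod_{I\in\cF}\frac{f(x_I)}n,
$$
where $\cF$ runs over all families, including the empty one, of disjoint subintervals of $V$ of length $\ell$. Then $F_V$ has integral one. Its positivity follows by the induction familiar from the Lov\'asz local lemma, compare Scott and Sokal \cite{SS}. Write $F_t$ for $F_{\{1,\dots,t\}}$. Then $F_t=1$ for $t<\ell$, and
\begin{equation}\label{rec}
F_t=F_{t-1}+n^{-1}f(x_{t-\ell+1},\dots,x_t)F_{t-\ell},\qquad t\ge\ell.
\end{equation}
For large $n$ we have $f/n\ge-n^{-\sigma}$ and $(1-2n^{-\sigma})^{-\ell}\le2$. Induction now gives $F_t\ge(1-2n^{-\sigma})F_{t-1}>0$.

In the marginal of $F_V$ on a finite set $W$, every family with a member disjoint from $W$ integrates to zero. So this marginal is the same for all sufficiently large $V$. By Kolmogorov's theorem, these marginals define a stationary law $\mathbb M_n$ on $\eS^{\eZ}$.

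\emph{Step 3: mixing.} Cut $V$ into two intervals $V_-$ and $V_+$. The difference $F_V-F_{V_-}F_{V_+}$ is a sum over the intervals $I$ that cross the cut. Each term is $f(x_I)/n$ times probability densities in the variables to the left and to the right of $I$. Hence
\begin{equation}\label{cut}
\|F_V-F_{V_-}F_{V_+}\|_1\le\ell N/n.
\end{equation}
It follows that $\beta_j\le2\ell N/n=n^{-1+o(1)}$ for every $j\ge1$. Since $b_k=n^{-c\kappa'+o(1)}$ and $c\kappa'<1$, we get $\beta_j\le b_j$ for $j\le k$ and large $n$.

Now let $j>k$. Consider the joint density on two finite intervals $W_-$ and $W_+$, where $W_-$ ends at $0$ and $W_+$ starts at $j$. A family contributes only if each of its members meets $W_-\cup W_+$ and has fewer than $k$ points in the gap $\{1,\dots,j-1\}$. Such a member meets exactly one of $W_\pm$. So the joint density is a sum over pairs of families $(\cF_-,\cF_+)$ that do not overlap. The product of the two marginal densities is the same sum without this restriction.

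In every additional pair, the last member of $\cF_-$ overlaps the first member of $\cF_+$. There are at most $\ell^2$ choices for these two members. For each choice, summing over the other members gives marginals of probability densities $F_V$, so the contribution has norm at most $(N/n)^2$. Therefore
$$
\beta_j\le(\ell N/n)^2=n^{-2+o(1)}\le b_{2k}\le b_j,\qquad k<j\le2k.
$$
For $j>2k$ no overlap is possible, and $\beta_j=0$. Thus $\mathbb M_n$ is $b$-mixing for large $n$.

\emph{Step 4: comparison with the alternative.} By two applications of \eqref{cut}, the density of $\mathbb M_n$ on $\{1,\dots,n\}$ differs from $F_n$ by $o(1)$ in $L^1$. Define $F'_V$ in the same way as $F_V$, with $f'$ in place of $f$. It is positive by the induction of Step 2. Expand $f=f^\circ+f'$ in $F_n$ and collect the terms according to the set of intervals that carry $f^\circ$. Every collected term is nonnegative. Keeping only those with exactly one such interval, we obtain
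$$
F_n\ge\frac1n\sum_If^\circ(x_I)\,F'_{I_-}F'_{I_+},
$$
where $I_-$ and $I_+$ are the parts of $\{1,\dots,n\}$ to the left and to the right of $I$.

By \eqref{fprime}, the successive ratios in the recursion \eqref{rec} for $F'$ are $1+O(n^{-\sigma})$. Hence
$$
\log(F'_{I_-}F'_{I_+})=\frac1n\sum_{I'}f'(x_{I'})+O\Big(\frac{\ell n^{-\sigma}}n\sum_{I'}|f'(x_{I'})|\Big),
$$
where $I'$ runs over the $n-O(\ell)$ intervals of length $\ell$ in $I_-\cup I_+$. Under the product measure, the first term has mean $-1+o(1)$ and variance at most $2\ell Nn^{-\sigma}$. The error term has mean absolute value $O(\ell Nn^{-\sigma})$. So $F'_{I_-}F'_{I_+}\to e^{-1}$ in probability, uniformly in $I$.

This factor depends only on the variables outside $I$, and $\dtv(f^\circ P^\ell,Q^\ell)\to0$. For every test $\psi_n$ we conclude that
$$
\sup_{\cN_n}E\psi_n\ge\int\psi_n\,d\mathbb M_n\ge\frac{e^{-1}}n\sum_I\int\psi_n\,d\mathbb P_I-o(1).
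$$
The sum has $n-\ell+1$ terms, and the theorem follows.
\end{proof}

\end{document}
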